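# Bias and Variance in Value Function Estimation: Optimal Relative Accuracy for Any Number of States

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Processes, Policy Evaluation, Bias, Variance, Jackknife, Minimax Rates

## Abstract

We study how accurately the bias and variance of a model-based value estimate can be determined from the data that produced it. Let $H$ be the effective horizon and $N$ the number of samples per state, and suppose that the rewards are bounded and noisy. The second order variance estimate of Mannor, Simester, Sun and Tsitsiklis can be wrong by a factor of two until $N$ is of order $H^3$. We give a closed-form correction whose relative error is $O(H/\sqrt N)$ for any number of states, and we prove that no estimator has a better rate. Further corrections estimate the whole covariance matrix with vanishing relative bias once $N\ge H^{1+\gamma}$, for any fixed $\gamma>0$. We also bound the error of the bias estimate, derive confidence intervals, and provide a data-based check of when the guarantees apply.

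## 1. Introduction

The value of a Markov process (MP) is often estimated by fitting transition probabilities and rewards to data and solving the fitted model. Such an estimate needs error bars. Mannor et al. (2004) used a second order expansion to approximate its bias and variance, and proposed evaluating the resulting formulas at the fitted model. They left two questions open: how to tell from the data whether the approximation is adequate, and how to estimate the variance when it is not.

We address both questions in the classical (frequentist) setting. Our main result, Prop. 4.3, concerns an explicit correction of their variance estimate. If every reward has conditional standard deviation at least $\sigma$, its relative root mean square error is $O(H/(\sigma\sqrt N))$ whenever this ratio is small. The constant is absolute. It involves neither the number of states nor any mixing time or smallest transition probability. Prop. 5.2 gives a matching lower bound. The table summarizes the worst-case sample sizes per state, for fixed $\sigma$ and large $H$.

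| Goal | Original method needs order | Sufficient here | Every method needs order |
|---|---|---|---|
| Variance estimate with vanishing relative error | $H^3$ | $N\gg H^2$ | $H^2$ |
| Valid interval for one state, a few standard deviations long | $H^4$ | $N\gg H^2$ | $H^2$ |
| Covariance estimate with vanishing relative bias | $H^3$ | $N\ge H^{1+\gamma}$ | not studied |

To our knowledge, earlier work does not provide uniform relative guarantees of this kind. The journal version (Mannor et al., 2007) has additive remainders that become negligible for a fixed model. The model-based bootstrap (Su et al., 2026; Wang et al., 2026) is also justified asymptotically. Azar et al. (2013), Pananjady and Wainwright (2019) and Li et al. (2020) bound the estimation error from above, up to constants and logarithms.

The closest finite-sample result is that of Khamaru et al. (2022). For $m$ states, they construct data-dependent confidence regions from order $H^2\log m$ samples per state. The width is a multiple of the largest asymptotic standard deviation, plus a term that can be of order $H^2/N$. Wu et al. (2024) estimate the asymptotic covariance of temporal difference learning, with problem-dependent constants. Our target is the actual finite-sample variance, which can exceed the asymptotic one by an unbounded factor.

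The form of the correction has precedents in statistics. The upward bias of the jackknife was identified by Efron and Stein (1981), and alternating corrections were developed by Houdré (1997) and Bousquet and Houdré (2019). The entrywise square of a hat matrix is used to correct variance estimates in regression (Hartley et al., 1969; Cribari-Neto et al., 2000; Cattaneo et al., 2018). Lin et al. (2024) study the jackknife in growing dimension. Our contribution is an analysis for MPs that is free of the dimension and sharp in the horizon.

Sec. 2 sets up the model, and Sec. 3 shows by example what goes wrong with the original formulas. Sec. 4 presents the estimates and their guarantees. Lower bounds are in Sec. 5 and concluding remarks in Sec. 6. The longer proofs are deferred to the appendix.

## 2. The Model

We first describe the data, and then distinguish the variance of interest from its usual approximation.

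### 2.1. Problem Setup

An MP has $m$ states, transition matrix $P$, mean reward vector $R$ and discount factor $\alpha\in(0,1)$. Let $X=(I-\alpha P)^{-1}$. The value function is $Y=XR$.

As in Mannor et al. (2004), the number $N_i\ge2$ of transitions observed from state $i$ is fixed. Sample $k$ has a nonrandom origin $i(k)$, a random destination $j(k)$, and a reward $r_k\in[-1,1]$ that may depend on the destination. All samples are independent, and those in $I_i=\{k:i(k)=i\}$ are identically distributed. Empirical averages give $\hat P$ and $\hat R$, and hence $\hat X=(I-\alpha\hat P)^{-1}$ and $\hat Y=\hat X\hat R$. We write
$$H=\frac1{1-\alpha},\qquad N=\min_iN_i,\qquad \kappa=\frac HN,\qquad\theta=\frac{H^2}N .$$
For a weight vector $c$, let
$$f=c^\top\hat Y,\qquad \beta=\mathbb Ef-c^\top Y,\qquad \tau^2=\operatorname{var}(f),\qquad\hat\mu^\top=c^\top\hat X .$$
Unless stated otherwise, $c$ is a probability vector.

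We use $\|\cdot\|$ for the $L^2$ norm of a random variable and $|\cdot|$ for the Euclidean norm. Constants denoted by $C$, $O(\cdot)$ or $\lesssim$ are absolute, except that they may depend on the order $K$ introduced in Sec. 4.

### 2.2. Two Types of Parametric Variance

1. *Asymptotic variance.* To the order retained there, Props. 4.1 and 4.2 of Mannor et al. (2004) approximate the variance of $f$ by $v_0=\sum_i(c^\top X)_i^2w_i$. Here $w_i=\operatorname{var}(r_k+\alpha Y_{j(k)})/N_i$ for $k\in I_i$.

2. *Finite-sample variance.* This is $\tau^2$ itself, which is the quantity we estimate.

Our bounds are expressed through
$$\hat G=\sum_i\frac{\hat\mu_i^2}{N_i},\qquad G=\mathbb E\hat G,\qquad \varepsilon^2=\theta\Big(1+\frac G{\tau^2}\Big),$$
with $\varepsilon=\infty$ if $\tau=0$.

An MP has *noise level* $\sigma>0$ if $\operatorname{var}(r_k\mid j(k))\ge\sigma^2$ for all $k$. Since $f=\sum_k\hat\mu_{i(k)}r_k/N_{i(k)}$, conditioning on the destinations then gives
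$$\tau^2\ge\sigma^2G,\qquad \varepsilon\le\frac{\sqrt2\,H}{\sigma\sqrt N}.\tag1$$
The propositions of Sec. 4 do not assume a noise level. It serves only to make them uniform over MPs.

## 3. An Illustration

A root state moves uniformly to one of $N^2$ identical branches. Each branch has an entry state and an absorbing state. The entry state moves to the absorbing state with probability $1/H$ and otherwise stays put. Mean rewards are $1/2$ at entry states and $0$ elsewhere, with independent $\pm1/2$ noise everywhere. Let $c$ select the root and let $N_i=N$. We take $H\to\infty$ and $N/H^2\to\infty$.

Let $\hat q$ be the empirical exit probability in a branch, and put $D=1+\alpha H\hat q$. Given $D$, the estimated value of the entry state has mean $H/(2D)$ and variance at most $H^2/(4N)$. We have $D\ge1$, $\bar D:=\mathbb ED\to2$, $\operatorname{var}D\sim\kappa$ and $\mathbb E(D-\bar D)^4=O(\kappa^2)$. The identity
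$$\frac1D-\frac1{\bar D}=-\frac{D-\bar D}{\bar D^2}+\frac{(D-\bar D)^2}{D\bar D^2}$$
shows that the branch estimate has bias $\sim H^2/(16N)$ and variance $v\sim H^3/(64N)$. The expected sum of the squared empirical probabilities out of the root is $\sim1/N$. Therefore
$$\beta\sim\frac{H^2}{16N},\qquad \tau^2\sim\frac1{4N}+\frac{H^3}{64N^2},\qquad v_0=\frac1{4N}+O\Big(\frac{H^4}{N^3}\Big)\sim\frac1{4N}.\tag2$$

The true root averages over $N^2$ branches, whereas the empirical root sees only about $N$ of them. This produces the second term of $\tau^2$, which dominates when $N\ll H^3$. The asymptotic formula misses this term. We will see in Prop. 5.1 that, evaluated at the empirical model, the same formula counts it twice.

## 4. The Corrected Estimates

We define the estimates, relate them to the effect of deleting samples, and then state their guarantees.

### 4.1. The Estimates

Let $\delta_k=r_k+\alpha\hat Y_{j(k)}-\hat Y_{i(k)}$ be the residuals, and set
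$$\hat w_i=\frac1{N_i^2}\sum_{k\in I_i}\delta_k^2,\qquad \hat T_{ij}=\frac1{N_i}\sum_t\hat P_{it}\big(\hat X_{ij}-\alpha\hat X_{tj}\big)^2 .$$
The bias estimate and the variance estimate of order $K$ are
$$\hat b=\alpha\sum_i\frac{\hat\mu_i}{N_i^2}\sum_{k\in I_i}\hat X_{j(k)i}\,\delta_k,\qquad \hat v_K=c^\top\hat X\operatorname{diag}\Big(\sum_{n=0}^{K-1}(-\hat T)^n\hat w\Big)\hat X^\top c .\tag3$$
Here $\hat b$ and $\hat v_1$ are the estimates of Mannor et al. (2004). Our main estimate is $\hat v_2$, which replaces $\hat w$ by $(I-\hat T)\hat w$. Given the counts and reward statistics, it costs $O(m^3)$ operations.

For the analysis we index everything by samples. Put $d_k=e_{i(k)}-\alpha e_{j(k)}$ and $A=\sum_ke_{i(k)}d_k^\top$, so that $A^{-1}=\hat X\operatorname{diag}(1/N_i)$ and $A\hat Y=\sum_ke_{i(k)}r_k$. Define
$$a_k=c^\top A^{-1}e_{i(k)},\qquad M_{kl}=d_k^\top A^{-1}e_{i(l)},\qquad h_k=M_{kk}.$$
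Note that $a_l$ and $M_{kl}$ depend on $l$ only through $i(l)$. Since $0\le\hat X_{tj}\le\hat X_{jj}\le H$, we have $|M_{kl}|\le\kappa$.

A *walk* of length $n$ is a sequence of $n$ sample indices, and its weight is
$$\operatorname{wt}(k_1,\dots,k_n)=a_{k_1}M_{k_1k_2}\cdots M_{k_{n-1}k_n}\delta_{k_n}.$$
Let $L_n$ be the sum of the squared weights of all walks of length $n$. Grouping samples by origin gives
$$\hat v_K=\sum_{n=1}^K(-1)^{n-1}L_n,\qquad\hat b=-\sum_ka_kh_k\delta_k,\qquad\hat G=\sum_ka_k^2 .$$

A superscript $S$ means that $A$ and $\hat Y$ are recomputed without the samples in $S$. Let $\partial_Sf=\sum_{S'\subseteq S}(-1)^{|S'|}f^{S'}$.

**Lemma 4.1** *If $0<|S|\kappa<1$, then $(-1)^{|S|+1}\partial_Sf$ is the total weight of the walks whose set of entries is exactly $S$. For a single deleted sample $p$,*
$$a_k^p=a_k+\frac{a_pM_{pk}}{1-h_p},\quad M^p_{kl}=M_{kl}+\frac{M_{kp}M_{pl}}{1-h_p},\quad \delta^p_k=\delta_k+\frac{M_{kp}\delta_p}{1-h_p}.\tag4$$

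*Proof.* We have $A^S(\hat Y^S-\hat Y)=-\sum_{k\in S}e_{i(k)}\delta_k$. The Woodbury identity gives Eq. (4) and $f^S=f-a_S^\top(I-M_{SS})^{-1}\delta_S$. The Neumann series converges absolutely, so $f-f^S$ is the total weight of the walks within $S$. Inclusion and exclusion retains those that visit all of $S$. □

### 4.2. Accuracy of the Bias and Variance

Throughout, $\varepsilon_0>0$ is a sufficiently small absolute constant. We begin with the bias.

**Proposition 4.1** *If $\varepsilon\le\varepsilon_0$, then*
$$|\mathbb E\hat b-\beta|\le C\frac{H^3}{N^2},\qquad \|\hat b-\beta\|\le C\Big(\varepsilon\tau+\frac{H^3}{N^2}\Big).$$

The next result allows weights of either sign, so it controls the whole covariance matrix.

**Proposition 4.2** *For every $K\ge1$ there is a constant $C_K$ such that, if $N\ge C_KH$, then for every $c\in\mathbb R^m$,*
$$|\mathbb E\hat v_K-\tau^2|\le C_K\big(\sqrt\kappa\,\tau^2+\kappa^KH^2G\big).$$

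At noise level $\sigma$, the relative bias is thus at most $C_K\big(\sqrt{H/N}+H^{K+2}/(\sigma^2N^K)\big)$. For fixed $\sigma$ it vanishes when $N\gg H^{1+2/K}$. The exponent is $3$ for the original estimate and decreases to $1$ as $K$ grows.

Our main result shows that $\hat v_2$ is also accurate on a single data set.

**Proposition 4.3** *If $\varepsilon\le\varepsilon_0$, then $\|\hat v_2-\tau^2\|\le C\varepsilon\tau^2$. In particular, for every MP with noise level $\sigma$ and every $N\ge CH^2/\sigma^2$,*
$$\Big\|\frac{\hat v_2}{\tau^2}-1\Big\|\le\frac{CH}{\sigma\sqrt N}.$$

### 4.3. Confidence Intervals and a Check of Validity

The two estimates combine into confidence intervals. Let $\eta=H^3/(N^2\tau)$, and let $\Phi$ be the standard normal distribution function.

**Proposition 4.4** *If $\varepsilon\le\varepsilon_0$, then*
$$\sup_x\Big|\mathbb P\Big(f-\hat b-c^\top Y\le x\sqrt{\max(\hat v_2,0)}\Big)-\Phi(x)\Big|\le C\sqrt{\varepsilon+\eta}.$$

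If $c$ selects one state and $N_i=N$, then $G\ge1/N$. At noise level $\sigma$, the bound is then $C(H^2/(\sigma^2N))^{1/4}$.

The parameter $\varepsilon$ is unknown, but its empirical version rarely understates it. Put $\hat\varepsilon^2=\theta(1+\hat G/\hat v_1)$.

**Proposition 4.5** *For every MP, all sample sizes and every $x>0$,*
$$\mathbb P\big(\hat\varepsilon\le x\min\{\varepsilon,1\}\big)\le Cx^2 .$$

A small $\hat\varepsilon$ therefore certifies $\hat v_2$, without knowledge of $\sigma$. In that case the original estimate is adequate precisely when $\hat v_1/\hat v_2$ is close to one.

## 5. Lower Bounds

We first show that both corrections are needed. Mannor et al. (2004) argued that de-biasing is not useful. For long horizons it can be essential.

**Proposition 5.1** *Consider the MPs of Sec. 3.*

*i. If $N=o(H^3)$, then $\hat v_1/\tau^2\to2$ in $L^2$.*

*ii. If $N=o(H^4)$, then for every fixed $z$ the coverage probability of $f\pm z\sqrt{\hat v_1}$ tends to $0$.*

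*Proof.* We use the notation and estimates of the appendix. By Eq. (1), $\varepsilon\to0$. Eqs. (11), (14) and (16) give $\|L_1-B_1\|=o(\tau^2)$ and $B_3=o(\tau^2)$. Hence
$$B_1=2\tau^2-W_1+\sum_{q\ge3}(q-2)W_q=2\tau^2-W_1+o(\tau^2).$$
Split the data into independent blocks, one for the root and one per branch. Then
$$W_1\le\sum_{\text{blocks}}\operatorname{var}\mathbb E[f\mid\text{block}]\le\frac1{4N}+\frac v{N^2}.$$
This is $o(\tau^2)$ when $N=o(H^3)$, which proves (i). For (ii), Eq. (2) gives $\beta/\tau\to\infty$, while $\mathbb E\hat v_1=O(\tau^2)$. □

Next we consider arbitrary procedures. Let $\mathcal M_\sigma$ be the class of finite MPs with horizon $H$ and noise level $\sigma$, where $N_i=N$ and $c$ selects one state.

**Proposition 5.2** *Let $H\ge2$, $0<\sigma\le1/2$ and $\zeta=\min\{1,H/(\sigma\sqrt N)\}$.*

*i. For every estimator $\tilde v$, some MP in $\mathcal M_\sigma$ has $\mathbb P(|\tilde v/\tau^2-1|\ge\zeta/1000)\ge1/3$.*

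*ii. Suppose an interval covers $c^\top Y$ with probability at least $0.95$ throughout $\mathcal M_\sigma$. Then for some MP in $\mathcal M_\sigma$, with probability at least $0.8$, its length is at least $C^{-1}\tau\min\{H/(\sigma\sqrt N),\sqrt H\}$.*

*Proof.* Take a root and $2n$ disjoint deterministic cycles of length $n$. Half of the cycles are good and have mean reward $1/2$. All other states have mean reward $0$, and every reward has independent $\pm\sigma$ noise. The root enters a uniformly chosen good cycle with probability $p$, and otherwise a uniformly chosen cycle of the other kind.

The estimated value at the entry of a cycle has mean $H/2$ or $0$. As $n\to\infty$, its variance tends to $\nu=\sigma^2/(N(1-\alpha^2))\le\sigma^2H/N$. Conditioning on the root's transitions gives
$$N\tau^2\to\sigma^2+\alpha^2\nu+(\alpha H/2)^2p(1-p)=(\alpha H/2)^2\big(w+p(1-p)\big),$$
where $w\le16\sigma^2/H^2+1/(NH)$.

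For (i), take $p_0=1/(8N\zeta^2)\le1/8$ and $p_1=(1+\zeta)p_0$. Then $w\le136p_0$ and $p_1(1-p_1)-p_0(1-p_0)\ge\zeta p_0/2$. For large $n$, the two variances therefore differ by a factor of at least $1+\zeta/300$. No number is within relative error $\zeta/1000$ of both. The Kullback–Leibler divergence between the two laws of the data is at most
$$\frac{N(p_1-p_0)^2}{p_0(1-p_0)}\le\frac17 .$$
By Pinsker's inequality their total variation distance is below $1/3$, so one of the two error probabilities is at least $1/3$.

For (ii), take $p=0$ and $p=1/(10N)$. The laws are within total variation distance $0.1$, and the values differ by at least $H/(40N)$. Under $p=0$, the interval contains both values with probability at least $0.8$, while $\tau^2\lesssim\sigma^2/N+H/N^2$ for large $n$. □

The estimate $0$ has relative error one. Props. 4.3 and 5.2 therefore show that the minimax relative error over $\mathcal M_\sigma$ has exact order $\min\{1,H/(\sigma\sqrt N)\}$.

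## 6. Concluding Remarks

Replacing $\hat w$ by $(I-\hat T)\hat w$ turns the second order variance estimate into a minimax rate-optimal one. The correction lowers the required sample size per state from order $H^3$ to order $H^2$, and its validity can be checked from the data.

We have not optimized constants, and we do not claim that the square root in Prop. 4.4 is necessary. When $c$ is spread over very many states, $\eta$ can be large. The variance guarantees still hold in that case, but Prop. 4.4 becomes uninformative.

Our analysis assumes fixed counts and bounded rewards. Counts generated by a trajectory, the Bayesian setting, and maximization over policies are not treated here.

## Appendix. Proofs

### A.1. Bounds That Hold for Every Data Set

Let $\Gamma_{kl}=|M_{kl}M_{lk}|$. The first inequality in part (iv) below is a version of the total variance bound (Sobel, 1982; Azar et al., 2013).

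**Lemma A.1** *For a probability vector $c$:*

*i. $|\delta_k|\le2H$, $\;h_k\ge0$, $\;\sum_{k\in I_i}\delta_k=0$, $\;\sum_{k\in I_i}M_{kl}=\mathbf 1\{l\in I_i\}$, and $\sum_ka_kh_k\le\kappa$.*

*ii. $\sum_lM_{kl}^2\le2\theta$ and $\sum_l|M_{kl}|h_l\le2\kappa$.*

*iii. $\sum_{k,l}a_k\Gamma_{kl}h_l\le2\kappa^2$ and $\sum_{k,l}a_k\Gamma_{kl}|M_{kl}|\le4\kappa^2$.*

*iv. $\sum_ka_k\delta_k^2\le H^2$ and $\sum_ka_kM_{kl}^2\le2\kappa a_l$. For every unit vector $z$,*
$$\sum_ka_k\Big(\sum_lM_{kl}\delta_lz_l\Big)^2\le2H\sqrt{\kappa L_1}.\tag5$$

*Moreover, for every $c\in\mathbb R^m$ and $n\ge1$,*
$$L_{n+1}\le(2\kappa)^nH^2\hat G.\tag6$$

*Proof.* (i) Use $|\hat Y_i|\le H$, $\hat X_{ti}\le\hat X_{ii}$, the equation for $\hat Y$, and $AA^{-1}=I$. In particular $\sum_{k\in I_i}h_k=1$, so $\sum_ka_kh_k=\sum_i\hat\mu_i/N_i\le\kappa$.

(ii) The vector $d_k^\top\hat X$ has $\ell_\infty$ norm at most $H$ and $\ell_1$ norm at most $2H$. The two sums equal $\sum_j(d_k^\top\hat X)_j^2/N_j$ and $\sum_j|(d_k^\top\hat X)_j|/N_j$.

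(iii) Let $\omega_i=\hat X_{ii}/N_i$, $k\in I_i$ and $l\in I_j$. Then $|M_{kl}|\le\omega_j$. Counting only the visits to $j$ made once $i$ has been reached gives $\hat X_{tj}\ge\hat X_{ti}\hat X_{ij}/\hat X_{ii}$. Hence $\omega_iM_{kl}\le h_k\hat X_{ij}/N_j$. Since $\sum_{k\in I_i}M_{kl}\ge0$, the negative parts sum to no more than the positive parts, and so
$$\omega_i\sum_{k\in I_i}|M_{kl}|\le\frac{2\hat X_{ij}}{N_j}.\tag7$$
Using $|M_{lk}|\le\omega_i$, we obtain $\sum_{k\in I_i,l\in I_j}\Gamma_{kl}h_l\le2\hat X_{ij}/N_j$.

For the second bound, exchange $i$ and $j$ in Eq. (7) to get $\omega_j\sum_{l\in I_j}|M_{lk}|\le2\omega_i$. For any fixed $l_0\in I_j$, it follows that
$$\sum_{k\in I_i,\,l\in I_j}M_{kl}^2|M_{lk}|\le2\omega_i\sum_{k\in I_i}|M_{kl_0}|\le\frac{4\hat X_{ij}}{N_j}.$$
Multiply both bounds by $\hat\mu_i/N_i$ and sum over $j$ and $i$.

(iv) We have $\sum_ka_k=H$ and $\sum_ka_kd_k^\top=c^\top$. Below, squares of vectors are entrywise. By (i) and the inequality $(r+\alpha y)^2\le Hr^2+\alpha y^2$,
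$$\sum_ka_k\delta_k^2=\sum_ka_k\big[(r_k+\alpha\hat Y_{j(k)})^2-\hat Y_{i(k)}^2\big]\le\sum_ka_k(H-d_k^\top\hat Y^2)\le H^2 .$$
For any $x$, put $u=A^{-1}\sum_le_{i(l)}x_l$. Then $(Mx)_k=d_k^\top u$ and $\sum_{k\in I_i}d_k^\top u=\sum_{k\in I_i}x_k$. Since $(d_k^\top u)^2\le2u_{i(k)}d_k^\top u-d_k^\top u^2$,
$$\sum_ka_k(Mx)_k^2\le2\max_s|u_s|\sum_ka_k|x_k|.\tag8$$
Taking $x=e_l$ gives the second inequality.

Let $a[s]$ be the vector $a$ for $c=e_s$. Its entries lie in $[0,\kappa]$, so $\sum_la[s]_l^2\delta_l^2\le\kappa H^2$. For $x_l=\delta_lz_l$, the Cauchy–Schwarz inequality gives $|u_s|\le H\sqrt\kappa$ and $\sum_ka_k|x_k|\le\sqrt{L_1}$. Eq. (5) now follows from Eq. (8).

Finally, let $T=(M_{kl}^2)$. We have $T_{kl}\le\kappa(a[i(k)]_l+a[j(k)]_l)$, and (iv) gives $a[s]^\top T^{n-1}\delta^2\le(2\kappa)^{n-1}H^2$. Thus every entry of $T^n\delta^2$ is at most $(2\kappa)^nH^2$, which proves Eq. (6). □

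### A.2. Deletion Differences

In this subsection and the next, $c\in\mathbb R^m$, the order $K$ is fixed, and $\kappa$ is small in terms of $K$. Put
$$L=L_1+\dots+L_{K+1},\qquad J_n=\sum_{|S|=n}(\partial_Sf)^2 .$$
Let $\pi_S$ be the sum of the weights of the $|S|!$ orderings of $S$.

**Lemma A.2** *For $1\le n\le K+1$,*
$$\sum_{|S|=n}\big((-1)^{n+1}\partial_Sf-\pi_S\big)^2\lesssim\kappa L,\qquad\Big|\sum_{|S|=n}\pi_S^2-L_n\Big|\lesssim\kappa L .$$
*Consequently $|J_n-L_n|\lesssim\sqrt\kappa L$ and $J_n\lesssim L_n+\kappa L$.*

*Proof.* Lemma A.1(iv), applied with uniform weights, shows that $T$ has spectral radius at most $2\kappa$. Hence $(T^r)_{kk}\le(2\kappa)^r$. Also, the positive vector $z=\sum_{r\ge0}(T/4\kappa)^r\mathbf 1$ satisfies $Tz\le4\kappa z$.

*Walks with repetitions.* Follow a walk of length $t$ to the last occurrence of its first entry, take one step, and repeat. This decomposes it into a walk with $\ell$ distinct entries and a closed loop, possibly empty, at each of them. The loops have $t-\ell$ steps in total. There are at most $2^t$ choices for $\ell$ and the loop lengths. For each choice, the squared weights sum to at most $(2\kappa)^{t-\ell}L_\ell$. Thus, over the walks of length $t$ that have a repetition and at most $n$ distinct entries,
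$$\sum\operatorname{wt}^2\le2^t(2\kappa)^{\max\{1,t-n\}}L.\tag9$$

By Lemma 4.1, $(-1)^{n+1}\partial_Sf-\pi_S$ is a sum over walks of lengths $t>n$ with entry set $S$. There are at most $n^t$ of each length. By Cauchy–Schwarz, its square is at most the sum of their squared weights, each multiplied by $(2n)^t$. Summing over $S$ gives at most $\sum_{t>n}(4n)^t(2\kappa)^{t-n}L\lesssim\kappa L$.

*Products of orderings.* Expand $\sum_S\pi_S^2$. By Eq. (9), the products of an ordering with itself contribute $L_n+O(\kappa L)$.

Now consider two different orderings, and let $w$ be their longest common final segment, possibly empty. They have the forms $(u,y,u',x,w)$ and $(v,x,v',y,w)$. Here $x\ne y$ are indices and $u,u',v,v'$ are possibly empty sequences. Write $M(\cdot)$ for the product of the entries of $M$ along a sequence. The product of the two weights regroups as
$$\big[\operatorname{wt}(u,y,w)M(y,u',x)\big]\,\big[\operatorname{wt}(v,x,w)M(x,v',y)\big].$$
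Its absolute value is at most
$$\tfrac12\operatorname{wt}(u,y,w)^2M(y,u',x)^2\frac{z_x}{z_y}+\tfrac12\operatorname{wt}(v,x,w)^2M(x,v',y)^2\frac{z_y}{z_x}.$$
Fix the permutation relating the two orderings, and sum over all indices without requiring them to be distinct. In the first term, summation over $(u',x)$ contributes at most $4\kappa$, because $Tz\le4\kappa z$. The remaining sum is at most $L$. The second term is symmetric, and there are fewer than $n!$ permutations. □

Let $E_k$ denote expectation over sample $k$ alone, and put $D_k=1-E_k$ and $D_S=\prod_{k\in S}D_k$. These are commuting orthogonal projections, and $D_S\partial_Sf=D_Sf$.

**Lemma A.3** *For $1\le n\le K$, $\;\sum_{|S|=n}\|\partial_Sf-D_Sf\|^2\lesssim\kappa\,\mathbb EL$.*

*Proof.* Each term is at most $\sum_{k\in S}\|E_k\partial_Sf\|^2$. Fix a set $S'$ of size $n-1$ and a state $i$. Let $I'=I_i\setminus S'$, whose size $\nu$ is at least $N/2$. For $k\in I'$ put $\psi_k=\partial_{S'\cup\{k\}}f$, and let $\bar\psi$ be their average. Permuting the samples in $I'$ permutes the $\psi_k$.

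For $k\ne l$ in $I'$, we have $\mathbb E[D_k\psi_k\,D_l\psi_l]=\mathbb E[D_kD_l\psi_k\,D_kD_l\psi_l]$. So the average of the $D_k\psi_k$ has squared norm at most $\|\psi_k\|^2/\nu+\|D_l\psi_k\|^2$. Symmetry also gives $E_kE_l\psi_k=E_kE_l\psi_l$, and hence $\|E_k\psi_k-E_l\psi_l\|\le2\|D_l\psi_k\|$. Combining these facts,
$$\|E_k\psi_k\|\le\|\bar\psi\|+\|\psi_k\|/\sqrt\nu+3\|D_l\psi_k\|.$$
Moreover $\|D_l\psi_k\|\le\|\partial_{S'\cup\{k,l\}}f\|$. Square, average over $l$, and sum over $k$, $i$ and $S'$. The last two terms contribute $O(\mathbb E(J_n+J_{n+1})/N)=O(\kappa\mathbb EL)$.

It remains to bound $\sum_{i,S'}\nu\bar\psi^2$. By Lemma A.2, it is at most a constant times
$$\kappa L+\frac1N\sum_{i,S'}\Big(\sum_{k\in I'}\pi_{S'\cup\{k\}}\Big)^2 .$$
Fix an ordering of $S'$ and a position at which to insert $k$, and first sum over all $k\in I_i$. By Lemma A.1(i), the result is zero if $k$ is last. Otherwise it is the weight of the ordering of $S'$, times the indicator that the index following $k$ lies in $I_i$. The excluded indices $k\in I_i\cap S'$ contribute fewer than $n$ walks of length $n$. Each walk arises a bounded number of times as $i$ and $S'$ vary. So the sum over $i$ and $S'$ is $O(L)$. □

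### A.3. Proof of Proposition 4.2

We use the Hoeffding decomposition (Efron & Stein, 1981). A square integrable function of independent samples has orthogonal components $F_q$ of degrees $q\ge1$, with $F-\mathbb EF=\sum_qF_q$. For two such functions and $n\ge1$,
$$\sum_{|S|=n}\mathbb E[D_SF\,D_SF']=\sum_q\binom qn\mathbb E[F_qF'_q].\tag{10}$$
It implies the Efron–Stein inequality: $\operatorname{var}F\le\sum_p\|F-F^{(p)}\|^2$ whenever each $F^{(p)}$ does not depend on sample $p$.

Let $W_q=\|f_q\|^2$ and $B_n=\sum_q\binom qnW_q$. Lemmas A.2 and A.3 give
$$|\mathbb EL_n-B_n|\lesssim\sqrt\kappa\,\mathbb EL\qquad(n\le K).\tag{11}$$
Lemma A.2 and Eq. (6) give
$$B_{K+1}\le\mathbb EJ_{K+1}\lesssim\kappa^KH^2G+\kappa\,\mathbb EL .$$
For $n\le K$ we have $\binom qn\lesssim1+\binom q{K+1}$, so $B_n\lesssim\tau^2+B_{K+1}$. Summing over $n$, using Eq. (6) for $L_{K+1}$, and absorbing $\sqrt\kappa\,\mathbb EL$ yields
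$$\mathbb EL\lesssim\tau^2+\kappa^KH^2G.\tag{12}$$
Finally, for $q\ge1$,
$$\Big|1-\sum_{n=1}^K(-1)^{n-1}\binom qn\Big|=\binom{q-1}K\le\binom q{K+1}.$$
Thus $|\tau^2-\sum_{n\le K}(-1)^{n-1}B_n|\le B_{K+1}$, and Eqs. (11) and (12) complete the proof. □

### A.4. Proof of Proposition 4.3

From now on $K=2$, $c$ is a probability vector, and $\theta$ is small. Define
$$\rho^2=\theta(\hat G+L),\qquad u_k=\partial_{\{k\}}f,\qquad U_{kl}=-\partial_{\{k,l\}}f\ \ (k\ne l),\qquad U_{kk}=0 .$$
We claim that, for every data set,
$$\max_k|u_k|\lesssim\rho,\qquad\|U\|_{\rm op}\lesssim\rho,\qquad J_3\lesssim\rho^2.\tag{13}$$

Each value $a_k$ is shared by at least $N$ samples, so $a_k\le(\hat G/N)^{1/2}$ and $|a_k\delta_k|\le2\rho$. For the matrix $\Lambda_{kl}=a_kM_{kl}\delta_l$, Eq. (5) gives
$$\|\Lambda\|_{\rm op}^2\le2(\hat G/N)^{1/2}H\sqrt{\kappa L_1}\le\theta\hat G+\kappa L_1\le\rho^2 .$$
Also $\sum_k\Lambda_{kk}^2\le\kappa^2L_1$. By Lemma A.2, $u$ is within $O(\rho)$ of $(a_k\delta_k)_k$ in Euclidean norm, and $U$ is within $O(\rho)$ of $\Lambda+\Lambda^\top$ in Frobenius norm. Lemma A.2 and Eq. (6) give $J_3\lesssim\theta^2\hat G+\kappa L$. This proves Eq. (13).

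Since $\theta(\tau^2+G)=\varepsilon^2\tau^2$, Eq. (12) now yields
$$\mathbb EL\lesssim\tau^2,\qquad B_3\lesssim\mathbb E\rho^2\lesssim\varepsilon^2\tau^2.\tag{14}$$

We apply the Efron–Stein inequality to $\hat G$, $J_1$ and $J_2$. By Eq. (4) and Lemma A.1(ii),
$$\Big|\sum_k(a_k^p)^2-\hat G\Big|\lesssim a_p\sqrt{\theta\hat G}+\theta a_p^2 .$$
Hence $\operatorname{var}\hat G\lesssim\theta\,\mathbb E\hat G^2$. For small $\theta$, this gives
$$\operatorname{var}\hat G\lesssim\theta G^2,\qquad\|\hat G\|\lesssim G.\tag{15}$$

Let $J_n^p$ be $J_n$ computed on the data set without sample $p$. Put
$$s_p^2=\sum_kU_{kp}^2,\qquad t_p^2=\sum_{|S|=3,\,S\ni p}(\partial_Sf)^2 .$$
Deleting $p$ changes $u_k$ by $U_{kp}$, and changes $U_{kl}$ by $\partial_{\{k,l,p\}}f$. Therefore
$$J_1-J_1^p=u_p^2-2(Uu)_p-s_p^2,\qquad|J_2-J_2^p|\le s_p^2+2\sqrt{J_2}\,t_p+t_p^2 .$$
We have $s_p\le\|U\|_{\rm op}$, $\sum_ps_p^2=2J_2$ and $\sum_pt_p^2=3J_3$. Squaring, summing over $p$ and using Eq. (13),
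$$\operatorname{var}J_1+\operatorname{var}J_2\lesssim\mathbb E[\rho^2L+\rho^4].$$

Lemma A.2 and Eq. (6) also give $L\lesssim J_1+J_2+\theta\hat G$. With Eq. (15), it follows that
$$\|L\|^2\lesssim(\mathbb EL)^2+\theta^2G^2+\theta G\|L\|+\theta\|L\|^2 .$$
Thus $\|L\|\lesssim\mathbb EL+\theta G\lesssim\tau^2$ and $\|\rho^2\|\lesssim\varepsilon^2\tau^2$. The variances of $J_1$ and $J_2$ are then $O(\varepsilon^2\tau^4)$. Since $|J_n-L_n|\lesssim\sqrt\kappa L$,
$$\|L_n-\mathbb EL_n\|\lesssim\varepsilon\tau^2\qquad(n=1,2).\tag{16}$$
Prop. 4.2 gives $|\mathbb E\hat v_2-\tau^2|\lesssim\sqrt\kappa\,\tau^2+\theta^2G\lesssim\varepsilon\tau^2$. Together with Eq. (16), this proves the first assertion. The second follows from Eq. (1). □

### A.5. Proof of Proposition 4.1

Let
$$g_k=\frac{a_kh_k}{1-h_k},\qquad\tilde b=-\sum_kg_k\delta_k,\qquad y_l=\sum_kg_kM_{kl}.$$
Lemma A.1(i) gives $\sum_kg_k\le2\kappa$ and $|\tilde b-\hat b|\le4\kappa^2H$. Since $\kappa^2H=H^3/N^2$, it suffices to treat $\tilde b$. For $k\ne l$, Eq. (4) implies
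$$|g_k-g_k^l|\lesssim a_l|M_{lk}|(h_k+\Gamma_{kl})+a_k\Gamma_{kl}.\tag{17}$$

*The mean.* The true residuals $\delta_k^*=r_k-d_k^\top Y$ satisfy $|\delta_k^*|\le2H$ and $E_k\delta_k^*=0$. From $\hat Y-Y=A^{-1}\sum_ke_{i(k)}\delta_k^*$, we get $f-c^\top Y=\sum_ka_k\delta_k^*$ and $\delta^*=\delta+M\delta^*$. The quantity $a_k^k=a_k+g_k$ does not depend on sample $k$, so
$$\beta=-\mathbb E\sum_kg_k\delta_k^*=\mathbb E\tilde b-\mathbb E\sum_ly_l\delta_l^* .$$
Likewise, $y_l'=\sum_{k\ne l}g_k^lM_{kl}^l$ does not depend on sample $l$. Hence $|\mathbb E\tilde b-\beta|\le2H\,\mathbb E\sum_l|y_l-y_l'|$. Since $M^l_{kl}=M_{kl}/(1-h_l)$,
$$(1-h_l)(y_l-y'_l)=-h_ly_l+g_lh_l+\sum_{k\ne l}(g_k-g_k^l)M_{kl}.$$
Take absolute values and sum over $l$. The first two terms contribute $O(\kappa^2)$, by Lemma A.1(i) and (ii). So does the third, by Eq. (17), Lemma A.1(iii) and $\Gamma_{kl}\le\kappa|M_{lk}|$. This proves the first assertion.

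*The variance.* Let $\tilde b^p=-\sum_{k\ne p}g_k^p\delta_k^p$. By Eq. (4),
$$\tilde b^p-\tilde b=g_p\delta_p-\frac{(y_p-g_ph_p)\delta_p}{1-h_p}+\sum_{k\ne p}(g_k-g_k^p)\delta_k^p .$$
We have both $|\delta_k^p|\le2H$ and $|\delta_k^p|\le|\delta_k|+4\theta$. Eq. (17) and Lemma A.1(ii) then give
$$|\tilde b^p-\tilde b|\lesssim\kappa a_p|\delta_p|+\theta a_p+\sum_k\Gamma_{pk}a_k(|\delta_k|+\theta)+|y_p\delta_p| .$$
Cauchy–Schwarz and Lemma A.1(ii) show that $\|\Gamma\|_{\rm op}\le2\theta$. So the squares of the first three terms sum to $O(\rho^2)$.

For the last term, let $z$ be a unit vector. By Cauchy–Schwarz and Eq. (5),
$$\Big(\sum_py_p\delta_pz_p\Big)^2\le4\Big(\sum_ka_kh_k^2\Big)\sum_ka_k\Big(\sum_pM_{kp}\delta_pz_p\Big)^2\le8\kappa^2H\sqrt{\kappa L_1}.$$
Thus $\sum_py_p^2\delta_p^2\le4(\kappa^4H^2+\kappa L_1)$. The Efron–Stein inequality and Eq. (14) give $\operatorname{var}\tilde b\lesssim\varepsilon^2\tau^2+\kappa^4H^2$. □

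### A.6. Proof of Proposition 4.4

We derive a differential equation for the characteristic function, following Tikhomirov (1980). The error is controlled by the operator norm of the second differences, as in Chatterjee (2009).

Let $F=e^{\mathrm itf}$ and $\chi_k=1-e^{-\mathrm itu_k}$. Since $f^{\{k,l\}}=f-u_k-u_l-U_{kl}$, Eq. (13) gives
$$\partial_{\{k\}}F=F\chi_k=F\big[\mathrm itu_k+O(t^2\rho|u_k|)\big],$$
$$\partial_{\{k,l\}}F=F\big[\chi_k\chi_l+e^{-\mathrm it(u_k+u_l)}(e^{-\mathrm itU_{kl}}-1)\big]=F\big[\chi_k\chi_l-\mathrm itU_{kl}+O(t^2\rho|U_{kl}|)\big].$$
The exact expressions and $\|L\|\lesssim\tau^2$ show that
$$\sum_{1\le|S|\le2}\|\partial_SF\|^2\lesssim Q^2,\qquad Q:=|t|\tau+t^2\tau^2 .$$

For $q\ge1$ we have $1=q-\binom q2+\binom{q-1}2$ and $\binom{q-1}2^2\le3q\binom q3$. Eq. (10) and Cauchy–Schwarz therefore give
$$\mathbb E[(f-\mathbb Ef)F]=\sum_{1\le|S|\le2}(-1)^{|S|+1}\mathbb E[D_Sf\,\partial_SF]+O(\sqrt{B_3}\,Q).$$
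By Eq. (14), the remainder is $O(\varepsilon\tau Q)$. By Lemma A.3, so is the cost of replacing $D_Sf$ by $\partial_Sf$. Since $|\chi^\top U\chi|\lesssim t^2\rho L$, we obtain
$$\mathbb E[(f-\mathbb Ef)F]=\mathrm it\,\mathbb E[F(J_1-J_2)]+O\big(t^2\mathbb E[\rho L]+\varepsilon\tau Q\big)=\mathrm it\tau^2\,\mathbb EF+O(\varepsilon\tau Q).$$
The last step uses Prop. 4.3, Lemma A.2 and $\mathbb E[\rho L]\lesssim\varepsilon\tau^3$.

The characteristic function $\phi$ of $Z=(f-\mathbb Ef)/\tau$ thus satisfies $\phi'(t)=-t\phi(t)+O(\varepsilon(|t|+t^2))$. Integrating,
$$|\phi(t)-e^{-t^2/2}|\lesssim\varepsilon(1+|t|)(1-e^{-t^2/2})\lesssim\varepsilon|t| .$$
Esseen's inequality (Feller, 1971, Sec. XVI.3) states that, for every $t_0>0$,
$$\sup_x|\mathbb P(Z\le x)-\Phi(x)|\lesssim\frac1{t_0}+\int_{-t_0}^{t_0}\frac{|\phi(t)-e^{-t^2/2}|}{|t|}\,dt .$$
Taking $t_0=\varepsilon^{-1/2}$ bounds the left side by $O(\sqrt\varepsilon)$.

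Let $s=\sqrt{\varepsilon+\eta}$. We may assume $s\le1/2$. By Props. 4.1 and 4.3, outside an event of probability $O(s)$ we have $|\hat b-\beta|\le s\tau$ and $|\hat v_2/\tau^2-1|\le s$. Outside that event, the event in the proposition lies between $\{Z\le x-s(1+|x|)\}$ and $\{Z\le x+s(1+|x|)\}$. These shifts change $\Phi(x)$ by $O(s)$, uniformly in $x$. □

### A.7. Proof of Proposition 4.5

Let $e=\min\{\varepsilon,1\}$. We may assume that $x$ is below a small absolute constant. The event is empty unless $\theta\le x^2e^2$, so assume this as well. Then $\theta$ is small, so Eqs. (12) and (15) apply. Also $\theta\le\varepsilon^2/2$, which gives $e^2\tau^2\le2\theta G$. By Eq. (12), $\mathbb E\hat v_1\lesssim\theta G/e^2$.

On the event in question, $\hat v_1\ge\theta\hat G/(xe)^2$. By the inequalities of Chebyshev and Markov, its probability is at most
$$\mathbb P\Big(\hat G<\frac G2\Big)+\mathbb P\Big(\hat v_1\ge\frac{\theta G}{2x^2e^2}\Big)\lesssim\theta+x^2\lesssim x^2 .\qquad\square$$
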